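# Approximative compactness of linear combinations of characteristic functions from non-compact families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kainen, Kůrková and Vogt proved that the $n$-fold linear combinations of a compact family of characteristic functions form an approximatively compact subset of $L^p$. We replace compactness by a weaker condition, compactness up to noise, which allows the sets to escape to infinity and to oscillate. It implies approximative compactness for $1<p<\infty$. For $p=1$ and $p=\infty$ it implies proximinality, and approximative compactness can fail. The condition holds for the closure of every affinely invariant, noise stable class in infinite-dimensional Gaussian space, although the resulting spans need not be weakly closed. For Heaviside networks with infinitely many Gaussian inputs, approximative compactness holds for all $1\le p<\infty$.

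*MSC:* 41A65; 41A50; 28A20; 28C20; 68T07

*Keywords:* Approximative compactness; Characteristic functions; Gaussian measure; Noise stability; Neural networks

## 1. Introduction

A one-hidden-layer network with $n$ Heaviside units computes a function

$$x\mapsto\sum_{j=1}^n a_j\,\vartheta(w_j\cdot x+b_j),\tag{1}$$

where $\vartheta$ is the characteristic function of $[0,\infty)$. Given a target function, one wants to know whether the least error is attained, and whether networks with nearly least error are close to optimal ones. Both hold when the networks form an *approximatively compact* set in the sense of Efimov and Stechkin [4].

Kainen, Kůrková and Vogt established this property for the networks (1) in $L^p([0,1]^d)$, $1\le p<\infty$ [10]. In [11, Theorem 1] they extended it to $n$-fold combinations from any compact family $G$ of characteristic functions. Grelier and San Martín [7,8] studied the functions that take at most $k$ values on unrestricted level sets. They proved proximinality and, for $1<p<\infty$, approximative compactness. Their method reassigns points freely among the level sets, which is not possible for half-spaces or polytopes.

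Compactness of $G$ can fail because sets escape to infinity, as translates do, or because they oscillate, as the half-spaces $\{x_1+x_k\ge0\}$ do when the number of inputs is unbounded. The usual substitutes for compactness are weak closedness and convergence almost everywhere [2,4]. Neither covers the second example. For independent Gaussian inputs, the functions $\vartheta(x_1+x_k)$ have no almost everywhere convergent subsequence, and their weak limit takes infinitely many values.

Here we prove approximative compactness for $1<p<\infty$ under a hypothesis that admits both kinds of behavior. Sequences in $G$ may have *random* limits, provided that the possible values of a limit are joined by suitable one-parameter families. The hypothesis holds for compact families, for convex sets of bounded volume in $\mathbb R^d$, for boxes in the Hilbert cube, and for the family of all measurable subsets of a finite measure space.

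The principal application is that *in infinite-dimensional Gaussian space, compactness can be replaced by noise stability for closed, affinely invariant families*. In a fixed finite dimension, noise stability is equivalent to relative compactness. In infinite dimension it still holds for half-spaces, ellipsoids, and semialgebraic sets of bounded complexity. As a consequence, nearly optimal networks are close to optimal ones uniformly in the number of irrelevant inputs.

Several ideas come from earlier work. The treatment of unbounded coefficients extends [11, Lemma 1], and random limits are a variant of Young measures [17]. The first step of Lemma 3 adapts the slowly varying shifts used in Pfister's proof [15] of the Mermin–Wagner theorem [14]. Ties are excluded by a first-order condition on the coefficients, as in [8, Proposition 4.4]. Averaging over Gaussian directions is used in learning theory to find nearly optimal low-dimensional classifiers [3,16]. We combine it with Föllmer's drift [6,13] to obtain exact optima and norm convergence.

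Section 2 gives the definitions and a lemma on coefficients. The main theorem is stated in Section 3 and proved in Section 4. Section 5 contains the Gaussian theorem and the examples, and Section 6 discusses sharpness and open problems.

## 2. Background and notation

Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space, $L_\chi$ is the set of characteristic functions of sets of finite measure, and $G$ is a non-empty subset of $L_\chi$. Functions that agree a.e. are identified. Put

$$\widetilde G:=\{cg:0\le c\le1,\ g\in G\}.$$

For $h=(h_1,\dots,h_n)$ and $a\in\mathbb R^n$, write $a\cdot h:=\sum_ja_jh_j$ and $\|h\|_1:=\sum_j\|h_j\|_1$. The set $\widetilde G^n$ carries the metric given by this norm, and

$$\operatorname{span}_n(G):=\{a\cdot g:a\in\mathbb R^n,\ g\in G^n\}=\{a\cdot h:a\in\mathbb R^n,\ h\in\widetilde G^n\}.$$

The closed-range argument of [11, Lemma 1] does not require the sets to converge, as the next lemma shows.

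**Lemma 1.** *Let $p\in[1,\infty]$, and let $v_k=a_k\cdot g_k$ be bounded in $L^p$, where $a_k\in\mathbb R^n$ and $g_k\in L_\chi^n$. After passing to a subsequence, there are $a\in\mathbb R^n$ and measurable sets $D_k$ such that*

$$\sup_{\Omega\setminus D_k}|v_k-a\cdot g_k|\to0,\qquad \mu(E\cap D_k)\to0\ \text{ whenever }\mu(E)<\infty.\tag{2}$$

**Proof.** Choose a finite measure $\nu\le\mu$ with the same null sets as $\mu$. We may assume that $\nu\{g_k=s\}$ converges for every $s\in\{0,1\}^n$. Let $\mathcal U$ be the set of those $s$ for which the limit is positive. For $s\in\mathcal U$ and large $k$,

$$|a_k\cdot s|\,\nu\{g_k=s\}^{1/p}\le\|v_k\|_p,$$

so we may also assume that $a_k\cdot s$ converges. The linear map $b\mapsto(b\cdot s)_{s\in\mathcal U}$ on $\mathbb R^n$ has closed range. Hence there is $a$ with $a_k\cdot s\to a\cdot s$ for all $s\in\mathcal U$. The sets $D_k:=\{g_k\notin\mathcal U\}$ satisfy $\nu(D_k)\to0$, and (2) follows. ∎

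### 2.1. Approximative compactness

Let $M\subseteq L^p$ and $f\in L^p$, and let $r$ be the distance from $f$ to $M$. An element $v\in M$ is a **best approximant** if $\|f-v\|_p=r$. A sequence $\{v_k\}\subseteq M$ is **minimizing** if $\|f-v_k\|_p\to r$. The set $M$ is **proximinal** if every $f$ has a best approximant. It is **approximatively compact** if every minimizing sequence, for every $f$, has a subsequence converging to an element of $M$.

We use two classical facts. Suppose that $\|u_k\|_p\to\|u\|_p<\infty$. Then $u_k\to u$ in norm if $1<p<\infty$ and $u_k\to u$ weakly (Radon–Riesz), or if $p=1$ and $u_k\to u$ a.e. (Riesz–Scheffé).

### 2.2. Compactness up to noise

Let $\Gamma\subseteq\widetilde G^n$ be separable, and let $\pi$ be a Borel probability measure on $\Gamma$ that is positive on non-empty relatively open sets. We call $(\Gamma,\pi)$ a **random limit** of $\{g_k\}\subseteq G^n$ if

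$$\liminf_{k\to\infty}\int_E\psi(g_k)\,d\mu\ \ge\ \int_\Gamma\int_E\psi(h)\,d\mu\,\pi(dh)\tag{3}$$

for every convex $\psi:\mathbb R^n\to\mathbb R$ and every set $E$ of finite measure.

A linear space $\mathcal L\subseteq\bigcap_{1\le q<\infty}L^q$ is **generating** if the products $\ell_1\cdots\ell_m$, with $m\ge1$ and $\ell_i\in\mathcal L$, span a dense subspace of $L^1\cap L^q$ for every $q\in[1,\infty)$. The integrable simple functions always form such a space.

Fix a generating space $\mathcal L$. Let $H:\Omega\times\mathbb R\to[0,1]^n$ be measurable, and integrable over $\Omega\times I$ for every bounded interval $I$. Write

$$H_t(x):=H(x,t),\qquad H_{t+\ell}(x):=H(x,t+\ell(x)).$$

We call $H$ a **line in $\Gamma$** if

- $H_t\in\Gamma$ for a.e. $t$, and
- for each $\ell\in\mathcal L$, one has $H_{t+\ell}\in\widetilde G^n$ for a.e. $t$.

The model is the sliding half-space $\vartheta(w\cdot x+t)$, which remains a half-space when $t$ is replaced by an affine function of $x$.

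The set $\Gamma$ is **line-connected** if the following holds: a bounded continuous $\Phi:\Gamma\to\mathbb R$ is constant whenever $t\mapsto\Phi(H_t)$ is a.e. constant for every line $H$ in $\Gamma$. A single point is line-connected.

Finally, $G$ is **compact up to noise** if, for some generating space and every $n$, each sequence in $G^n$ has a subsequence with a random limit $(\Gamma,\pi)$ in which $\Gamma$ is line-connected. This condition involves neither the exponent $p$ nor a target function.

## 3. Main theorem and its consequences

Below, *local convergence in measure* means convergence in measure on every set of finite measure.

**Theorem 1.** *Let $G\subseteq L_\chi$ be compact up to noise and let $n\ge1$.*

(a) *For $1<p<\infty$, $\operatorname{span}_n(G)$ is approximatively compact in $L^p$.*

(b) *For $p=1$ and $p=\infty$, $\operatorname{span}_n(G)$ is proximinal in $L^p$.*

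(c) *If $G\cup\{0\}$ is compact for local convergence in measure, then $\operatorname{span}_n(G)$ is also approximatively compact in $L^1$.*

The simplest case is that of limits which are not random.

**Corollary 1.** *Suppose that every sequence in $G$ has a subsequence converging weak-star in $L^\infty$ to an element of $\widetilde G$. Then $G$ is compact up to noise, so (a) and (b) hold. This applies in particular under the hypothesis of (c).*

**Proof.** A sequence in $G^n$ has a subsequence converging weak-star to some $h\in\widetilde G^n$. The functional $u\mapsto\int_E\psi(u)\,d\mu$ is convex and continuous on the $[0,1]^n$-valued functions in $L^2(E)^n$, so it is weakly lower semicontinuous. Thus (3) holds with $\Gamma=\{h\}$. For uniformly bounded functions, local convergence in measure implies weak-star convergence. ∎

A family that is compact in $L^p$, $p<\infty$, satisfies the hypothesis of (c). Theorem 1 therefore contains [11, Theorem 1] for $p<\infty$. The assumption of $\sigma$-finiteness loses nothing there, because a compact family and a given target vanish a.e. outside one $\sigma$-finite set. For $p=\infty$, the compact families of [11] are the finite ones. Part (b) gives best uniform approximations for many infinite families, and Section 6 shows that it cannot be strengthened to approximative compactness.

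## 4. Proof of the main theorem

Let $p\in[1,\infty]$ and $f\in L^p$. Let $r$ be the distance from $f$ to $\operatorname{span}_n(G)$, and let $v_k=a_k\cdot g_k$ be a minimizing sequence with $g_k\in G^n$. Passing to subsequences, we may assume that (2) holds and that $\{g_k\}$ has a random limit $(\Gamma,\pi)$ with $\Gamma$ line-connected. Let $A$ be the sum of the absolute values of the coordinates of $a$.

We show first that $a\cdot h$ is optimal for every $h\in\Gamma$, and then, for $1<p<\infty$, that it does not depend on $h$.

**Lemma 2.** *For every $h\in\Gamma$, the function $a\cdot h$ is a best approximant to $f$.*

**Proof.** Put $N(u):=|u|^p$ if $p<\infty$, and $N(u):=\max\{|u|-r,0\}$ if $p=\infty$. For $\mu(E)<\infty$ we have

$$\int_\Gamma\int_EN(f-a\cdot h)\,d\mu\,\pi(dh)\le\liminf_k\int_EN(f-a\cdot g_k)\,d\mu.\tag{4}$$

For a simple function in place of $f$, this follows by applying (3) on each of its level sets in $E$. The general case follows by approximation, since $\int_EN(f-u)\,d\mu$ is continuous in $f\in L^p$, uniformly over functions $u$ with $|u|\le A$.

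Let $p<\infty$. By (2),

$$\|f-a\cdot g_k\|_{L^p(E)}\le\|f-v_k\|_p+\|v_k-a\cdot g_k\|_{L^p(E\setminus D_k)}+\big\||f|+A\big\|_{L^p(E\cap D_k)}=r+o(1).$$

Letting $E$ increase to $\Omega$ in (4) gives $\int_\Gamma\|f-a\cdot h\|_p^p\,\pi(dh)\le r^p$. The integrand is continuous and at least $r^p$, so it equals $r^p$ throughout $\Gamma$.

If $p=\infty$, then (2) shows that the right side of (4) is zero. By continuity, $\int_EN(f-a\cdot h)\,d\mu=0$ for all $h\in\Gamma$ and all $E$ of finite measure. Hence $\|f-a\cdot h\|_\infty\le r$. ∎

This proves (b). From now on $p<\infty$. Put $\Lambda:=1+|f|^{p-1}$, with $\Lambda:=2$ if $p=1$. By Hölder's inequality, integration against a function bounded by a multiple of $\Lambda$ is a continuous functional on $L^1\cap L^p$. In particular, $\Lambda\ell_1\cdots\ell_m$ is integrable for $\ell_1,\dots,\ell_m\in\mathcal L$, $m\ge1$.

**Lemma 3.** *Let $\Theta:\Omega\times\mathbb R\to\mathbb R$ be integrable over $\Omega\times I$ for every bounded interval $I$, with $|\Theta(x,t)|\le C\Lambda(x)$. For $\ell\in\mathcal L$, the integral*

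$$F_\ell(t):=\int_\Omega\Theta(x,t+\ell(x))\,\mu(dx)$$

*exists for a.e. $t$. Suppose that, for some constant $c$, $F_0=c$ a.e. and $F_\ell\ge c$ a.e. for each $\ell\in\mathcal L$. Then $F_\ell=c$ a.e. for each $\ell\in\mathcal L$, and $\Theta$ agrees a.e. with a function of $x$ alone.*

**Proof.** For $\eta\in C_c^\infty(\mathbb R)$ and $s\in\mathbb R$,

$$\int|\eta(t-s)-\eta(t)|\,dt\le|s|\,\|\eta'\|_1,\qquad\int|\eta(t-s)+\eta(t+s)-2\eta(t)|\,dt\le s^2\|\eta''\|_1.$$

The first inequality shows that $\Theta(x,t)\eta(t-\ell(x))$ is integrable over $\Omega\times\mathbb R$. By Fubini's theorem, $F_\ell$ exists a.e. and is locally integrable, and

$$\int(F_\ell-c)\,\eta\,dt=\int_\Omega\int_{\mathbb R}\Theta(x,t)\big[\eta(t-\ell(x))-\eta(t)\big]\,dt\,\mu(dx).\tag{5}$$

Adding the identities for $\ell$ and $-\ell$ and using the second inequality, we get

$$\int\big[(F_\ell-c)+(F_{-\ell}-c)\big]\eta\,dt\le C\|\eta''\|_1\int\Lambda\ell^2\,d\mu.$$

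Take $\eta(t)=\eta_0(t/R)$, where $\eta_0\ge0$ is a test function equal to $1$ on $[-1,1]$. The integrand on the left is non-negative, and the right side is $O(1/R)$. Letting $R\to\infty$ gives $F_\ell=c$ a.e.

Now fix any $\eta\in C_c^\infty(\mathbb R)$ and put $u(x,s):=\int\Theta(x,t)\eta(t-s)\,dt$. This function is smooth in $s$, and $|\partial_s^iu|\le C\|\eta^{(i)}\|_1\Lambda$ for all $i\ge0$. Applied to the translates of $\eta$, identity (5) becomes

$$\int_\Omega\big[u(x,s+\ell(x))-u(x,s)\big]\,\mu(dx)=0\qquad(s\in\mathbb R,\ \ell\in\mathcal L).$$

Substitute $\ell=\varepsilon_1\ell_1+\dots+\varepsilon_m\ell_m$ and differentiate once in each $\varepsilon_i$ at zero. Dominated convergence justifies this, and shows that the bounded smooth function

$$s\mapsto\int_\Omega u(x,s)\,\ell_1(x)\cdots\ell_m(x)\,\mu(dx)$$

has vanishing $m$-th derivative. It is a bounded polynomial, hence a constant. Thus $\partial_su(\cdot,0)$ annihilates all products $\ell_1\cdots\ell_m$. As $\mathcal L$ is generating,

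$$\int\Theta(x,t)\eta'(t)\,dt=0\quad\text{for a.e. }x.$$

Let $\eta$ run through a countable set that is dense in $C_c^\infty(\mathbb R)$ for the norm $\|\eta'\|_1$. It follows that, for a.e. $x$, the bounded function $\Theta(x,\cdot)$ has zero distributional derivative. ∎

**Lemma 4.** *Let $H$ be a line in $\Gamma$. Then $|f-a\cdot H|$ agrees a.e. with a function of $x$ alone. If $p>1$, so does $a\cdot H$.*

**Proof.** Denote the components of $H$ by $H^{(1)},\dots,H^{(n)}$, and put

$$\Theta_0:=|f-a\cdot H|^p-|f|^p.$$

Then $|\Theta_0|\le C\Lambda\sum_jH^{(j)}$ for some $C$, so $\Theta_0$ has the bound and the integrability required in Lemma 3. By Lemma 2 and the definition of a line, the other hypotheses hold with $c=r^p-\|f\|_p^p$. This proves the first assertion. It also shows that, for each $\ell\in\mathcal L$, the function $a\cdot H_{t+\ell}$ is a best approximant for a.e. $t$.

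Let $p>1$. Put $\phi(u):=|u|^{p-1}\operatorname{sgn}u$ and

$$\Theta_j:=\phi(f-a\cdot H)\,H^{(j)},\qquad1\le j\le n.$$

These functions obey the same kind of bound as $\Theta_0$. For a.e. $t$, the differentiable function $b\mapsto\|f-b\cdot H_{t+\ell}\|_p^p$ has a minimum at $b=a$. Hence $\int\Theta_j(x,t+\ell(x))\,\mu(dx)=0$. By Lemma 3, each $\Theta_j$ is independent of $t$.

For a.e. $(x,t,t')$, the numbers $u:=f(x)-a\cdot H(x,t)$ and $u':=f(x)-a\cdot H(x,t')$ therefore satisfy

$$|u|=|u'|,\qquad\phi(u)H^{(j)}(x,t)=\phi(u')H^{(j)}(x,t')\quad(1\le j\le n).$$

If $u\ne u'$, then $u'=-u\ne0$, so $H^{(j)}(x,t)+H^{(j)}(x,t')=0$ for every $j$. The components are non-negative, so they all vanish. Then $u=u'=f(x)$, a contradiction. ∎

We now prove (a). Let $1<p<\infty$ and $\mu(E)<\infty$. The function $h\mapsto\int_Ea\cdot h\,d\mu$ is bounded and continuous on $\Gamma$, and by Lemma 4 it is a.e. constant along every line. It is therefore constant. Since $E$ is arbitrary, there is a single best approximant $v$ with $a\cdot h=v$ for all $h\in\Gamma$.

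Taking $\psi(s)=\pm a\cdot s$ in (3) gives $\int_Ea\cdot g_k\,d\mu\to\int_Ev\,d\mu$. Moreover, by (2),

$$\int_E|v_k-a\cdot g_k|\,d\mu\le o(1)+\|v_k\|_p\,\mu(E\cap D_k)^{1-1/p}+A\,\mu(E\cap D_k)\to0.$$

The bounded sequence $\{v_k\}$ thus converges weakly to $v$ in $L^p$. Since $\|f-v_k\|_p\to r=\|f-v\|_p$, the Radon–Riesz theorem gives $v_k\to v$ in norm.

For (c), pass to a subsequence along which $g_k\to g\in(G\cup\{0\})^n$ locally in measure. By (2), a further subsequence of $\{v_k\}$ converges a.e. to $a\cdot g$. Fatou's lemma gives $\|f-a\cdot g\|_1=r$, and the Riesz–Scheffé theorem gives convergence in $L^1$. ∎

## 5. Non-compact sets of 0-1 functions

The first three examples exhibit, in turn, escape to infinity, oscillation with a non-random limit, and oscillation with a random limit.

**Example 1.** In $\mathbb R^d$ with Lebesgue measure, Theorem 1(a)–(c) applies to the family of all translates of a set of finite measure. It also applies to the family of all convex sets of volume at most $V$.

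**Proof.** A sequence of translates has a subsequence that converges in $L^1$ to a translate or tends to $0$ locally in measure. For convex sets, apply Blaschke's selection theorem in each ball of integer radius about the origin and diagonalize. The interiors of the limits increase to a convex set, possibly empty. It is the local limit in measure, and its volume is at most $V$ by Fatou's lemma. ∎

In [11, Examples 1 and 3], the translation vectors and the convex sets are confined to a compact region.

**Example 2.** In $[0,1]^{\mathbb N}$ with product Lebesgue measure, the family of boxes $\prod_iI_i$, where the $I_i$ are closed intervals, is compact up to noise.

**Proof.** Given boxes $B_k=\prod_iI_{ik}$, we may assume that $I_{ik}\to I_i$ for each $i$ and that $\mu(B_k)\to V$. If $V=0$, then $\chi_{B_k}\to0$. Otherwise $B:=\prod_iI_i$ satisfies $\mu(B)\ge V>0$, and the finite-dimensional marginals of the densities $\chi_{B_k}/\mu(B_k)$ converge in $L^1$ to those of $\chi_B/\mu(B)$. So $\chi_{B_k}$ tends weak-star to $(V/\mu(B))\chi_B$, and Corollary 1 applies. ∎

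Let $\gamma_d$ denote the standard Gaussian measure on $\mathbb R^d$.

**Example 3.** If $\mu$ is finite, the whole of $L_\chi$ is compact up to noise.

**Proof.** We may assume that, for each $s\in\{0,1\}^n$, the function $\chi_{\{g_k=s\}}$ converges weakly in $L^2$ to some $\nu_s$. For each $x$, divide $\mathbb R$ into consecutive intervals of $\gamma_1$-measures $\nu_s(x)$, in a fixed order. Put $H(x,t):=s$ for $t$ in the interval with index $s$.

All $H_t$ are measurable for the $\sigma$-algebra generated by the $\nu_s$, so they lie in a separable set. Let $\pi$ be the law of $H_t$ when $t$ has law $\gamma_1$, and let $\Gamma$ be its support. Both sides of (3) equal $\sum_s\psi(s)\int_E\nu_s\,d\mu$. Also $H$ is a line in $\Gamma$. A continuous function that is a.e. constant along $H$ is constant $\pi$-a.e., and hence on $\Gamma$. ∎

This is the analogue of the scalar case of [8, Corollary 1.3] for functions whose values must be subset sums of $n$ coefficients.

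For the rest of the paper, $\Omega=\mathbb R^{\mathbb N}$ and $\mu$ is the product Gaussian measure $\gamma$. Functions on $\mathbb R^d$ are regarded as functions of the first $d$ coordinates. Let $\mathcal L$ consist of the affine functions of finitely many coordinates. It is generating, because polynomials are dense in $L^q(\gamma)$ for $q<\infty$ [9].

An **affine class** $\mathcal C$ is a sequence of non-empty families $\mathcal C_d$ of Borel characteristic functions on $\mathbb R^d$, $d\ge1$, such that $g\circ S\in\mathcal C_{d'}$ whenever $g\in\mathcal C_d$ and $S:\mathbb R^{d'}\to\mathbb R^d$ is affine. Let $G(\mathcal C)$ be the closure of $\bigcup_d\mathcal C_d$ in $L^1(\gamma)$.

Let $X,X'$ be independent with law $\gamma$. In analogy with [1], we call $\mathcal C$ **noise stable** if

$$\omega(\theta):=\sup_d\sup_{g\in\mathcal C_d}\mathbb P\{g(X)\ne g(X\cos\theta+X'\sin\theta)\}\to0\quad\text{as }\theta\downarrow0.$$

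**Theorem 2.** *If $\mathcal C$ is a noise stable affine class, then $G(\mathcal C)$ is compact up to noise. Consequently, for every $n$, $\operatorname{span}_n(G(\mathcal C))$ is approximatively compact in $L^p(\gamma)$ for $1<p<\infty$ and proximinal for $1\le p\le\infty$.*

The proof uses standard properties [9] of the operators

$$T_\theta g(x):=\mathbb E\,g(x\cos\theta+X'\sin\theta),\qquad0<\theta<\pi/2.$$

Let $c_\alpha(g)$ be the coefficients of $g$ in the orthonormal Hermite basis. Then $T_\theta$ multiplies $c_\alpha(g)$ by $(\cos\theta)^{|\alpha|}$. For $g\in\mathcal C_d$ it follows that

$$\|g-T_\theta g\|_1\le\omega(\theta),\qquad2\sum_\alpha\big(1-(\cos\theta)^{|\alpha|}\big)c_\alpha(g)^2\le\omega(\theta).\tag{6}$$

Differentiating the Gaussian kernel shows that $T_\theta g$ is Lipschitz on $\mathbb R^d$ with constant $\cot\theta$. If $P_m$ is conditional expectation on the first $m$ coordinates, then $P_mT_\theta$ is a compact operator on $L^2(\gamma)$.

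We also use Prokhorov's theorem and the following criterion (see [5, Chapter 3]). Random elements $\xi_k$ of a separable Banach space form a tight sequence if, for every $\varepsilon>0$, there is a tight sequence $\xi_k'$ with $\limsup_k\mathbb E\|\xi_k-\xi_k'\|\le\varepsilon$.

The lines come from the next lemma, whose bounds do not depend on the dimension.

**Lemma 5.** *Let $B\subseteq\mathbb R^d$ be a Borel set with $\gamma_d(B)\ge\delta>0$. There are random vectors $Y,W$ such that $Y$ has law $\gamma_d$, $Y+W\in B$ almost surely, $\mathbb E|W|^2\le2\log(1/\delta)$, and the following holds. If $u:\mathbb R^d\to[0,1]$ is Borel, $0<\varepsilon<1$ and $\mathbb E\,u(Y)\le\varepsilon$, then for all $t\in\mathbb R$,*

$$\mathbb E\,u(Y+tW)\le\kappa(t,\varepsilon):=\sqrt\varepsilon+\frac{2t^2\log(1/\delta)+2\log2}{\log(1/\varepsilon)}.\tag{7}$$

**Proof.** We use two results from [13, Proposition 1 and Theorem 2], the second due to Föllmer [6].

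(i) If $Z$ is a Brownian motion in $\mathbb R^d$ and $U$ is an adapted, absolutely continuous process with $U_0=0$, then the law of $Z+U$ has entropy at most $\frac12\mathbb E\int_0^\infty|\dot U_s|^2ds$ relative to Wiener measure.

(ii) Every probability measure that is absolutely continuous with respect to Wiener measure is the law of such a process $Z+U$, on some filtered probability space, with equality in (i).

Apply (ii) to Wiener measure conditioned on the path lying in $B$ at time $1$. Its relative entropy is at most $\log(1/\delta)$. The vectors $Y:=Z_1$ and $W:=U_1$ then have the first three properties. By (i), the law of $Z+tU$ has relative entropy at most $t^2\log(1/\delta)$.

The set $S:=\{u>\sqrt\varepsilon\}$ satisfies $\gamma_d(S)\le\sqrt\varepsilon$. With $\lambda:=\frac12\log(1/\varepsilon)$, the variational formula for entropy gives

$$\lambda\,\mathbb P\{Y+tW\in S\}\le t^2\log(1/\delta)+\log\int e^{\lambda\chi_S}d\gamma_d\le t^2\log(1/\delta)+\log2.$$

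Since $u\le\sqrt\varepsilon+\chi_S$, this proves (7). ∎

**Proof of Theorem 2.** Put $G:=G(\mathcal C)$ and let $\{g_k\}\subseteq G^n$. Changing $g_k$ by $o(1)$ in $L^1$ does not affect (3), so we may assume that each $g_k$ belongs to some $\mathcal C_d^n$.

*Step 1: Freezing the remote coordinates.* For $m<m'$, let $\Delta_k(m,m')$ be the sum of $|c_\alpha(g_k)|^2$ over all $\alpha$ whose support meets $\{m+1,\dots,m'\}$. This is the squared $L^2$-distance from $g_k$ to its average over those coordinates. After diagonalizing, all limits $\Delta(m,m'):=\lim_k\Delta_k(m,m')$ exist. We claim that the non-increasing sequence $\Delta(m):=\sup_{m'}\Delta(m,m')$ tends to zero.

Otherwise there are $\varepsilon>0$ and $m_0<m_1<\cdots$ with $\Delta(m_{i-1},m_i)>\varepsilon$ for all $i$. The support of $\alpha$ meets at most $\min\{|\alpha|,N\}\le2N(1-e^{-|\alpha|/N})$ of the first $N$ blocks. Define $\theta_N$ by $\cos\theta_N=e^{-1/N}$. Then (6) gives

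$$N\varepsilon\le\lim_k\sum_{i=1}^N\Delta_k(m_{i-1},m_i)\le Nn\,\omega(\theta_N),$$

which is false for large $N$. This proves the claim.

Pass to a subsequence and relabel it so that $\Delta_k(m,k)\le\Delta(m)+1/k$ for all $m<k$. Later subsequences keep these labels. Choose $d_k>k$ with $g_k\in\mathcal C_{d_k}^n$, and define

$$g_k^y(x):=g_k(x_1,\dots,x_k,y),\qquad y\in\mathbb R^{d_k-k}.$$

By affine invariance, $g_k^y\in\mathcal C_k^n$. If $Y_k$ is a standard Gaussian vector in $\mathbb R^{d_k-k}$ and $m<k$, then

$$\mathbb E\big\|g_k^{Y_k}-P_mT_\theta(g_k^{Y_k})\big\|_1\le\sqrt{n\Delta_k(m,k)}+n\,\omega(\theta).$$

For fixed $m$ and $\theta$, the functions $P_mT_\theta(g_k^y)$ all lie in one compact set. Hence the sequence $g_k^{Y_k}$ is tight in $L^1(\gamma)^n$. Along a subsequence it converges in law to a probability measure $\pi$ on the closed set $G^n$. Let $\Gamma$ be the support of $\pi$.

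*Step 2: The random limit.* For every function $\psi$ on $\{0,1\}^n$ and every measurable $E$,

$$\lim_k\int_E\psi(g_k)\,d\gamma=\int_\Gamma\int_E\psi(h)\,d\gamma\,\pi(dh).\tag{8}$$

Indeed, if $E$ depends on finitely many coordinates, then $\int_E\psi(g_k)\,d\gamma=\mathbb E\int_E\psi(g_k^{Y_k})\,d\gamma$ for large $k$. The function $h\mapsto\int_E\psi(h)\,d\gamma$ is bounded and continuous on $G^n$, so (8) holds for such $E$. Every measurable set can be approximated in measure by such sets. Thus $(\Gamma,\pi)$ is a random limit of $\{g_k\}$.

*Step 3: Line-connectedness.* Suppose that a non-constant bounded continuous $\Phi:\Gamma\to\mathbb R$ is a.e. constant along every line in $\Gamma$. Extend $\Phi$ continuously to $G^n$ by Tietze's theorem, and choose $c$ such that $\pi\{\Phi<c\}>0$ and $\pi\{\Phi>c\}>0$. By convergence in law, there is $\delta>0$ such that, for large $k$, the set

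$$B_k:=\{y:\Phi(g_k^y)>c\}$$

has Gaussian measure at least $\delta$. For these $k$, take $(Y_k,W_k)$ from Lemma 5 and put

$$H^k(x,t):=g_k(x_1,\dots,x_k,\,Y_k+tW_k).$$

We apply (7) to three functions $u$. First take the characteristic function of $\{y:g_k^y\notin K\}$, where $K$ is a large compact set. This shows that $\{H_t^k\}$ is tight for each $t$. Next, $u(y)=n^{-1}\operatorname{dist}(g_k^y,\Gamma)$ gives

$$\mathbb E\operatorname{dist}(H_t^k,\Gamma)\to0\quad\text{for each }t.\tag{9}$$

Finally, take $u(y)=n^{-1}\|g_k^y-(T_\theta g_k)^y\|_1$, where $\theta$ is chosen so that $\omega(\theta)\le\varepsilon$. By (6) and the Lipschitz bound, for $|t|,|t'|\le R$,

$$\mathbb E\|H_t^k-H_{t'}^k\|_1\le2n\,\kappa(R,\varepsilon)+n\,|t-t'|\cot\theta\,\sqrt{2\log(1/\delta)}.\tag{10}$$

Since $\varepsilon$ is arbitrary, the left side tends to zero with $|t-t'|$, uniformly in $k$ and in $t,t'\in[-R,R]$.

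By (10), the random elements $H^k$ of $L^1(\gamma\otimes\gamma_1)^n$ are approximated in mean, uniformly in $k$, by step functions of $t$ that vanish outside a large interval and take the values $H^k_{t_i}$ at finitely many fixed points $t_i$. These step functions form tight sequences, so $\{H^k\}$ is tight. Along a subsequence,

$$(H^k,H^k_0,H^k_1)\to(H,h^0,h^1)\quad\text{in law}.$$

We check that $H$ is almost surely a line in $\Gamma$. Let $\mathcal S$ be the set of $\{0,1\}^n$-valued $Q\in L^1(\gamma\otimes\gamma_1)^n$ such that, for each $\ell\in\mathcal L$, $Q_{t+\ell}\in G^n$ for a.e. $t$. This set is closed. Indeed, a convergent sequence has an a.e. convergent subsequence, and a.e. convergence is preserved by the substitution $(x,t)\mapsto(x,t+\ell(x))$. So for a.e. $t$ the substituted sections converge in $L^1(\gamma)^n$, where $G^n$ is closed.

By affine invariance, $H^k\in\mathcal S$, and hence $H\in\mathcal S$ almost surely. Also, (9) and convergence in law give

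$$\mathbb E\int\operatorname{dist}(H_t,\Gamma)\,\gamma_1(dt)=0.$$

Thus $H$ is almost surely a line in $\Gamma$, and $\Phi(H_t)$ is then a.e. constant in $t$.

Passing to the limit in an average of (10), we obtain

$$\lim_{\tau\downarrow0}\ \mathbb E\,\frac1\tau\int_0^\tau\|H_{i+t}-h^i\|_1\,dt=0,\qquad i=0,1.$$

By Fatou's lemma, $h^0$ and $h^1$ almost surely lie in the essential range of $t\mapsto H_t$. Hence $\Phi(h^0)=\Phi(h^1)$ almost surely. But $Y_k+W_k\in B_k$ gives $\Phi(h^1)\ge c$ almost surely, whereas $h^0$ has law $\pi$, so that $\Phi(h^0)<c$ with positive probability. This contradiction shows that $\Gamma$ is line-connected. ∎

**Example 4.** Fix $m$ and $D$. The sets defined by Boolean combinations of $m$ polynomial inequalities of degree at most $D$ form a noise stable affine class.

**Proof.** Affine substitutions do not raise degrees. By Kane's theorem [12, Theorem 1], the sign of a polynomial of degree at most $D$ differs at $X$ and $X\cos\theta+X'\sin\theta$ with probability at most $D\theta/\pi$. So $\omega(\theta)\le mD\theta/\pi$. ∎

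Every affine subclass is also noise stable. This covers polyhedra with at most $m$ facets, possibly degenerate ellipsoids, and the decision regions of multilayer Heaviside networks with prescribed layer widths.

For half-spaces, the case $p=1$ can be included. Let $\mathcal H$ be the family of all $\vartheta(w\cdot x+b)$, where $b\in\mathbb R$ and $w$ is square-summable, possibly zero.

**Proposition 1.** *For every $n$ and $1\le p<\infty$, $\operatorname{span}_n(\mathcal H)$ is approximatively compact in $L^p(\gamma)$.*

**Proof.** Suppose that $\vartheta(w_k\cdot x+b_k)$ converges in $L^1$, with $|w_k|=1$. If $\{b_k\}$ is unbounded, the limit is $0$ or $1$. Otherwise we may assume that $b_k$ converges. The vector of first-order Hermite coefficients is $(2\pi)^{-1/2}e^{-b_k^2/2}w_k$, so $w_k$ converges in norm. Thus $\mathcal H$ is closed, and it equals $G(\mathcal C)$ for the affine class of half-spaces. Theorem 2 settles the case $p>1$.

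Let $p=1$. Use the notation of Section 4, with $(\Gamma,\pi)$ as constructed above. The closedness just proved, applied in the variables $(x,t)$, shows that the lines produced in Step 3 have components

$$H^{(j)}(x,t)=\vartheta(w_j\cdot x+\beta_jt+b_j).$$

So these lines suffice to test whether a function on $\Gamma$ is constant. We show that $a\cdot H$ is independent of $t$ for each of them.

Write $a=(\alpha_1,\dots,\alpha_n)$, and put

$$J:=\{j:\beta_j\ne0\},\qquad u:=\sum_{j\notin J}\alpha_jH^{(j)},\qquad c:=\sum_{\beta_j>0}\alpha_j.$$

By Lemma 4, $|f-a\cdot H|$ equals a function $\rho(x)$, and $\int\rho\,d\gamma=r$. Letting $t\to\infty$ gives $|f-u-c|=\rho$.

Suppose that $a\cdot H$ depends on $t$. Any two of the jump times $-(w_j\cdot x+b_j)/\beta_j$, $j\in J$, agree either a.e. or almost nowhere. So $a\cdot H(x,\cdot)$ has a jump of fixed non-zero size for a.e. $x$, which forces $\rho>0$ a.e.

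If $J=\{j\}$, then $f=u+\alpha_j/2\in\operatorname{span}_n(\mathcal H)$, contradicting $r>0$. If $|J|\ge2$, then $u+c+sg\in\operatorname{span}_n(\mathcal H)$ for all $s\in\mathbb R$ and $g\in\mathcal H$. Differentiating the error at $s=0$ gives

$$\int\operatorname{sgn}(f-u-c)\,g\,d\gamma=0\qquad(g\in\mathcal H).$$

By the Cramér–Wold theorem, all finite-dimensional marginals of the signed measure $\operatorname{sgn}(f-u-c)\,d\gamma$ vanish. This again contradicts $\rho>0$.

As in Section 4, $a\cdot h$ is therefore a single best approximant $v$ for all $h\in\Gamma$. Applying (8) on the level sets of $v$ gives $\|a\cdot g_k-v\|_1\to0$. By (2), a subsequence of $\{v_k\}$ converges to $v$ a.e., and the Riesz–Scheffé theorem completes the proof. ∎

Theorem 2 also gives a statement about finitely many inputs that is uniform in their number.

**Corollary 2.** *Let $\mathcal C$ be a noise stable affine class, $1<p<\infty$ and $f\in L^p(\gamma_d)$. Let $r$ be the distance from $f$ to $\operatorname{span}_n(G(\mathcal C))$. Every best approximant depends only on $x_1,\dots,x_d$. For each $\varepsilon>0$ there is $\delta>0$ such that, for all $d'\ge d$, every $v\in\operatorname{span}_n(\mathcal C_{d'})$ with $\|f-v\|_p\le r+\delta$ is within $\varepsilon$ of a best approximant.*

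**Proof.** The last assertion follows from approximative compactness, since all these spans lie in $\operatorname{span}_n(G(\mathcal C))$. If $v$ is a best approximant, so are the functions

$$v(x_1,\dots,x_d,x_{d+k+1},x_{d+k+2},\dots),\qquad k\ge1.$$

They are uniformly bounded, have $L^2$-norm $\|v\|_2$, and converge weakly in $L^2$ to $P_dv$. A subsequence converges in $L^p$, and hence in $L^2$. So $\|P_dv\|_2=\|v\|_2$, which means that $v=P_dv$. ∎

## 6. Discussion

The range $1<p<\infty$ in Theorems 1 and 2 is exact. Let $B=\{x_1\le b\}$, with $b$ chosen so that $\gamma(B)=2/3$.

For $p=1$, take the class of unions of two half-spaces, $n=1$, and $f=\chi_B+\frac12\chi_{\Omega\setminus B}$. The error of any function $c\chi_S$ is at least

$$\tfrac23\min\{1,|1-c|\}+\tfrac13\min\{\tfrac12,|\tfrac12-c|\}\ge\tfrac16.$$

The characteristic functions of the sets $B\cup\{x_k\ge0\}$, $k\ge2$, all have error $1/6$, and their mutual distances are $1/6$.

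For $p=\infty$, the function $\chi_B-\chi_{\Omega\setminus B}$ has distance $1$ from $\operatorname{span}_1(\mathcal H)$. The characteristic functions of the half-spaces $\{x_1\le b-k\}$ are best approximants at mutual distance $1$.

Affine invariance cannot simply be omitted from Theorem 2. The functions $\vartheta(x_k+1-1/k)$, $k\ge1$, form a closed subfamily of $\mathcal H$, but the constant $1$ has no best approximant among their multiples for any $p<\infty$. Noise stability, on the other hand, is sufficient but not necessary, as Example 3 shows. We do not claim that compactness up to noise is necessary in Theorem 1.

We leave two questions open. Does the conclusion of Theorem 2 hold for the affine class of all closed convex sets? For which product measures, besides the Gaussian, are Heaviside networks with infinitely many inputs approximatively compact? Our construction of lines in Lemma 5 uses the Gaussian measure in an essential way, and it does not apply to the uniform measure on $[0,1]^{\mathbb N}$.
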